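# A SHORT PROOF OF THE EMBEDDING THEOREM FOR EPIGRAPHICAL SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a closed convex cone in a real normed space. For pointed $K$, Durea and Stamate embedded the sets $\operatorname{cl}(M+K)$, with $M$ nonempty, $K$-bounded and $K$-convex, into an ordered normed space. We give a short proof of their result which needs neither a cancellation lemma for sets nor the Hahn–Banach theorem. A doubling argument shows that the excess defines a sublinear functional on formal linear combinations of these sets, and this functional supplies both the norm and the order. We also recover the closedness of the ordering cone and the description of its interior, without assuming that $K$ is pointed or has interior points.

**Keywords.** Epigraphical sets; Excess; Ordered normed space; Rådström embedding.

## 1. Introduction

The purpose of this note is to simplify the proof of the main result of Durea and Stamate [4, Section 3]. That result identifies the epigraphical sets $\operatorname{cl}(M+K)$, where $M$ is nonempty, $K$-bounded and $K$-convex, with vectors of an ordered normed space. The identification respects sums, nonnegative multiples, the Pompeiu–Hausdorff distance and the order of reverse inclusion. Moreover, the ordering cone is closed, and its interior is computed when $\operatorname{int}K\neq\emptyset$. In this way, set optimization problems with such values become vector optimization problems.

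There are two standard routes to results of this kind. The first is due to Rådström [9]. One proves a cancellation law for sets and deduces that the distance is translation invariant. One then builds a vector space from classes of pairs of sets, checking the vector space axioms and the independence of representatives. This route is followed in [4], where cancellation lemmas are needed again for the closedness and for the interior of the cone. Earlier, Bielawski and Tabor [2] had embedded the closed convex subsets of a Banach space at finite distance from a given closed convex cone; see [6] for an extension. The recent paper [5] treats a larger class than [4], proving cancellation by separation and keeping the construction by pairs.

The second route, due to Hörmander [7], replaces a set by its support function; see [1, Propositions 2.1 and 4.1] for unbounded sets and [10] for asymmetric norms. It adapts to the present setting and is the shortest earlier argument that we know. It avoids pairs, but obtains the isometry from the Hahn–Banach theorem.

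The proof below dispenses with the main cost of each route. It uses only elementary rules for the excess, the identity $(\lambda+\mu)A=\lambda A+\mu A$ for convex $A$ and $\lambda,\mu\geq0$, and the passage from a seminorm to a norm. The key observation is that the failure of translation invariance is bounded, yet it at least doubles when the sets are doubled. Hence it vanishes.

Only the proof is offered as new, and its ingredients have precedents. The doubling inequality is a metric form of two steps of Rådström's iteration. Capraro and Fritz use a similar exchange for equalities in abstract convex spaces [3, Lemma 5], and then obtain cancellation and translation invariance by two separate limit arguments [3, Corollary 6 and Lemma 8]. Working in a free vector space goes back to Stone [11]; see [3, Theorem 4].

Section 2 fixes the notation. Section 3 contains the whole proof of the embedding theorem. Section 4 adds the description of the positive functionals, which does use separation, and the link with set optimization. The last section compares the proofs.

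## 2. Preliminaries

Throughout, $X$ is a real normed space and $K\subset X$ is a nonempty closed convex cone. The open unit ball of a normed space $Y$ is denoted by $B_Y$. For nonempty $A,B\subset X$, the excess and the Pompeiu–Hausdorff distance are
$$e(A,B)=\sup_{a\in A}\inf_{b\in B}\|a-b\|,\qquad h(A,B)=\max\{e(A,B),e(B,A)\}.$$
The excess does not change when either set is replaced by its closure, and $e(A,B)=0$ exactly when $A\subset\operatorname{cl}B$. For nonempty sets and $\lambda>0$, the norm axioms give
$$e(A,B)\le e(A,C)+e(C,B),\tag{2.1}$$
$$e(A+C,B+D)\le e(A,B)+e(C,D),\qquad e(\lambda A,\lambda B)=\lambda e(A,B).\tag{2.2}$$

A nonempty set $M$ is $K$-convex if $M+K$ is convex. It is $K$-bounded if it lies in the sum of $K$ and a bounded set, that is, if $e(M,K)<\infty$. The class considered in [4] is
$$\mathscr C_K(X)=\{\operatorname{cl}(M+K)\mid M\text{ is nonempty, }K\text{-bounded and }K\text{-convex}\}.$$
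Equivalently, it consists of the nonempty closed convex sets $A$ such that
$$A+K=A\quad\text{and}\quad e(A,K)<\infty.\tag{2.3}$$
Indeed, $\operatorname{cl}(M+K)$ satisfies (2.3) by $K+K=K$ and (2.2), and for the converse one takes $M=A$.

By (2.2) and (2.3), the class is stable under the operations
$$A\oplus B=\operatorname{cl}(A+B),\qquad \lambda\odot A=\lambda A\ \ (\lambda>0),\qquad 0\odot A=K.$$
The excess is finite on this class: for $b\in B$ we have $b+K\subset B$, so $e(A,B)\le e(A,K)+\|b\|$.

## 3. An Embedding Procedure Based on the Excess

We first show that adding the same set to both arguments leaves the excess unchanged.

**Lemma 3.1.** *For all $A,B,C\in\mathscr C_K(X)$, one has $e(A\oplus C,B\oplus C)=e(A,B)$.*

*Proof.* Fix $C$ and put
$$\Delta(A,B)=e(A,B)-e(A+C,B+C),\qquad m=\sup_{A,B\in\mathscr C_K(X)}\Delta(A,B).$$
Since $A=A+K$ and $B=B+K$, relations (2.1) and (2.2) give
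$$0\le\Delta(A,B)\le e(A+K,A+C)+e(B+C,B+K)\le e(K,C)+e(C,K).$$
Thus $m$ is finite. By convexity, $2A=A+A$ and $2B=B+B$, so the same relations give
$$\begin{aligned}
e(2A+C,2B+C)&\le e\big(A+(A+C),A+(B+C)\big)+e\big(B+(A+C),B+(B+C)\big)\\
&\le 2e(A+C,B+C).
\end{aligned}$$
Hence $2\Delta(A,B)\le\Delta(2A,2B)\le m$ for all $A,B$. It follows that $2m\le m$, so $m=0$. □

We can now construct the space, its norm and its order together.

**Theorem 3.1.** *There are a real normed space $\mathscr G$ and a map $\varphi:\mathscr C_K(X)\to\mathscr G$ such that every element of $\mathscr G$ has the form $\langle A,B\rangle:=\varphi(A)-\varphi(B)$, together with a closed convex pointed cone $\mathscr K\subset\mathscr G$, with the following properties. For all $A,B\in\mathscr C_K(X)$, $\lambda\ge0$ and $\varepsilon>0$:*

*(i) $\varphi(A\oplus B)=\varphi(A)+\varphi(B)$ and $\varphi(\lambda\odot A)=\lambda\varphi(A)$;*

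*(ii) $\|\langle A,B\rangle\|=h(A,B)$, so $\varphi$ is an isometric embedding;*

*(iii) $\langle A,B\rangle\in\mathscr K$ if and only if $A\subset B$;*

*(iv) $\langle A,B\rangle+\varepsilon B_{\mathscr G}\subset\mathscr K$ if and only if $A+\varepsilon B_X\subset B$.*

*In particular,*
$$\operatorname{int}\mathscr K=\{\langle A,B\rangle\mid A+\varepsilon B_X\subset B\text{ for some }\varepsilon>0\}\neq\emptyset.$$

*Proof.* Let $V$ be the real vector space with one basis vector $[A]$ for each $A\in\mathscr C_K(X)$. Let $V_+$ consist of the finite combinations with nonnegative coefficients, so that $V=V_+-V_+$. Define $S:V_+\to\mathscr C_K(X)$ by
$$S\Big(\sum_i\lambda_i[A_i]\Big)=\operatorname{cl}\Big(K+\sum_i\lambda_iA_i\Big).$$
Since $(\lambda+\mu)A=\lambda A+\mu A$ for convex $A$ and $\lambda,\mu\ge0$, we have
$$S[A]=A,\qquad S(u+v)=Su\oplus Sv,\qquad S(\lambda u)=\lambda\odot Su.\tag{3.1}$$

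Define $p:V\to[0,\infty)$ by
$$p(u-v)=e(Su,Sv)\qquad(u,v\in V_+).$$
This is unambiguous. If $u-v=u'-v'$, then $u+v'=u'+v$, and Lemma 3.1 gives
$$e(Su,Sv)=e\big(S(u+v'),S(v+v')\big)=e\big(S(u'+v),S(v'+v)\big)=e(Su',Sv').$$
By (2.2) and (3.1), $p$ is sublinear, so $q(z)=\max\{p(z),p(-z)\}$ is a seminorm. Let $\mathscr G=V/\{q=0\}$ be the associated normed space, let $\pi$ be the quotient map, and put $\varphi(A)=\pi[A]$.

(i) and (ii). By construction,
$$\|\pi u-\pi v\|=h(Su,Sv)\qquad(u,v\in V_+),$$
which contains (ii). Taking $v=[Su]$ gives $\pi u=\varphi(Su)$. For $u=[A]+[B]$ and $u=\lambda[A]$, this is (i). It also shows that every element $\pi u-\pi v$ of $\mathscr G$ equals $\langle Su,Sv\rangle$.

(iii). Sublinearity gives $|p(z)-p(z')|\le q(z-z')$. Hence $p$ induces a continuous sublinear functional $\bar p$ on $\mathscr G$, with $\bar p(\langle A,B\rangle)=e(A,B)$. Therefore $\mathscr K=\{\bar p\le0\}$ is a closed convex cone satisfying (iii). It is pointed because $\|g\|=\max\{\bar p(g),\bar p(-g)\}$.

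(iv). Suppose that $A+\varepsilon B_X\subset B$, and let $\|\langle C,D\rangle\|<\varepsilon$. Then $C\subset D+\varepsilon B_X$, so $A+C\subset B+D$, and
$$\langle A,B\rangle+\langle C,D\rangle=\langle A\oplus C,B\oplus D\rangle\in\mathscr K.$$
Conversely, suppose that $\langle A,B\rangle+\varepsilon B_{\mathscr G}\subset\mathscr K$, and let $\|x\|<\varepsilon$. Since $h(x+K,K)\le\|x\|$, we get
$$\langle A+x,B\rangle=\langle A,B\rangle+\langle x+K,K\rangle\in\mathscr K,$$
that is, $A+x\subset B$.

Finally, (iv) shows that $\langle K,\operatorname{cl}(B_X+K)\rangle$ is an interior point of $\mathscr K$. □

**Remark 3.1.** The space just obtained is the one in [4]. Indeed, (i)–(iii) give
$$\langle A,B\rangle=\langle C,D\rangle\iff A\oplus D=B\oplus C,$$
$$\langle C,D\rangle-\langle A,B\rangle\in\mathscr K\iff B\oplus C\subset A\oplus D.$$
These are the equivalence relation and the order used there. By (i), sums and nonnegative multiples are computed componentwise and $\varphi(A)=\langle A,K\rangle$, while $-\langle A,B\rangle=\langle B,A\rangle$. The norms agree by (ii). Thus $(\mathscr G,\mathscr K)$ is canonically the ordered normed space $(\mathscr G_K(X),\mathscr K_K(X))$ of [4]. Theorem 3.1 therefore contains that construction as well as [4, Propositions 3.1 and 3.2].

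**Remark 3.2.** The cancellation law in $\mathscr C_K(X)$ is now a consequence: if $A\oplus C\subset B\oplus C$, then $e(A,B)=0$, so $A\subset B$. Also, (i) and (ii) show that $\oplus$ and $\odot$ are continuous on the whole class, and that
$$h(\lambda\odot A,\mu\odot A)=|\lambda-\mu|\,h(A,K)\qquad(\lambda,\mu\geq0).$$
Compare [1, Proposition 4.3].

## 4. Positive Functionals and Set Optimization

For completeness, we also derive [4, Propositions 3.5(i) and 3.6]. For a cone $Q$ in a normed space, $Q^+$ denotes the set of continuous linear functionals that are nonnegative on $Q$. Part (i) below reduces to one inequality involving $p$. Part (ii) uses separation, and its proof is essentially that of [4].

**Proposition 4.1.** *(i) For $x^*\in K^+$, the formula $T_{x^*}\langle A,B\rangle=\inf x^*(A)-\inf x^*(B)$ defines an element of $\mathscr K^+$ of norm $\|x^*\|$.*

*(ii) The convex hull of $\{T_{x^*}\mid x^*\in K^+\}$ is weak-star dense in $\mathscr K^+$.*

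*Proof.* (i) The inequality $x^*(b)\le x^*(a)+\|x^*\|\|a-b\|$ gives
$$\inf x^*(B)\le\inf x^*(A)+\|x^*\|\,e(A,B).\tag{4.1}$$
Taking $B=K$ shows that $\inf x^*(A)$ is finite. The linear functional $T$ on $V$ given by $T[A]=\inf x^*(A)$ satisfies $Tu=\inf x^*(Su)$ on $V_+$. Thus (4.1) says that $-T\le\|x^*\|p$. Consequently, $T$ descends to a functional $T_{x^*}\in\mathscr K^+$ of norm at most $\|x^*\|$. Equality holds because $T_{x^*}\langle x+K,K\rangle=x^*(x)$ and $\|\langle x+K,K\rangle\|\le\|x\|$.

(ii) Let $\langle A,B\rangle\notin\mathscr K$, and take $a\in A\setminus B$. Strict separation of a point from a closed convex set gives $x^*\in X^*$ with $x^*(a)<\inf x^*(B)$. Since $B+K=B$, we have $x^*\in K^+$, and $T_{x^*}\langle A,B\rangle<0$.

So $\mathscr K$ is exactly the set on which all members of the cone $\{T_{x^*}\mid x^*\in K^+\}$ are nonnegative. By the bipolar theorem, the weak-star closed convex hull of this cone is $\mathscr K^+$. □

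**Remark 4.1.** Let $F$ map a feasible set into $\mathscr C_K(X)$, and put $f=\varphi\circ F$. The lower set relation $F(z)\preceq_K^\ell F(z')$ means that $F(z')\subset F(z)+K=F(z)$. By Theorem 3.1(iii), this is equivalent to $f(z')-f(z)\in\mathscr K$. Hence the $\ell$-minima of $F$ are exactly the Pareto minima of $f$, as in [4, Proposition 4.5].

## 5. Concluding Remarks

In comparison with [4], Lemma 3.1 replaces both the cancellation lemma and its transfer to the distance, and it is needed only to define $p$. The vector space axioms are inherited from $V$. The closedness of the cone follows from the continuity of $\bar p$, and its interior is found by adding two inclusions. No sequence or iteration occurs in Section 3.

In comparison with the proof by support functions, the saving lies in the prerequisites, since that proof is also short once separation is granted. Its dependence on the Hahn–Banach theorem cannot be removed. Already for $K=\{0\}$, support functions distinguish singletons only if every nonzero Banach space carries a nonzero continuous linear functional. Luxemburg and Väth [8] showed that this statement implies the Hahn–Banach theorem. The proof of Theorem 3.1 uses no linear functionals and no form of the axiom of choice.

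## References

[1] T. Banakh, I. Hetman, K. Sakai, Recognizing the topology of the space of closed convex subsets of a Banach space, arXiv:1112.6374.

[2] J. Bielawski, J. Tabor, An embedding theorem for unbounded convex sets in a Banach space, Demonstratio Math. 42 (2009), 703-709.

[3] V. Capraro, T. Fritz, On the axiomatization of convex subsets of Banach spaces, Proc. Amer. Math. Soc. 141 (2013), 2127-2135.

[4] M. Durea, E.-C. Stamate, An embedding result for a class of epigraphical sets and applications to set optimization, J. Nonlinear Var. Anal. 9 (2025), 907-925.

[5] M. Durea, E.-C. Stamate, Dually cone-boundedness of a set and applications, arXiv:2601.07517, 2026.

[6] J. Grzybowski, H. Przybycień, Order cancellation law in a semigroup of closed convex sets, Taiwanese J. Math. 26 (2022), 1281-1302.

[7] L. Hörmander, Sur la fonction d'appui des ensembles convexes dans un espace localement convexe, Ark. Mat. 3 (1955), 181-186.

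[8] W.A.J. Luxemburg, M. Väth, The existence of non-trivial bounded functionals implies the Hahn-Banach extension theorem, Z. Anal. Anwend. 20 (2001), 267-279.

[9] H. Rådström, An embedding theorem for spaces of convex sets, Proc. Amer. Math. Soc. 3 (1952), 165-169.

[10] J. Rodríguez-López, S. Romaguera, Closedness of bounded convex sets of asymmetric normed linear spaces and the Hausdorff quasi-metric, Bull. Belg. Math. Soc. Simon Stevin 13 (2006), no. 3.

[11] M.H. Stone, Postulates for the barycentric calculus, Ann. Mat. Pura Appl. (4) 29 (1949), 25-30.
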